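# Robust model-based clustering with trimming and spare components: dimension-free bias bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a penalized likelihood that fits normal or contaminated normal clusters together with $K$ spare normal components, and trims observations of very low density. An unknown fraction $\varepsilon$ of the $d$-variate sample is replaced by arbitrary points. We assume a known number of components, bounded covariance eigenvalues, and lower bounds on the true weights and on the Hellinger distances between components. For sample sizes polynomial in $d$, $K$ and $1/\varepsilon$, every global maximizer estimates weights, centres and scatter matrices with error of order at most $\varepsilon\{\log(1/\varepsilon)+L/(K+1)\}$, provided this quantity is small. Here $L$ measures the trimming penalty, which is taken at least of order $d+\log n$. The constant in the bound does not depend on $d$, and the order is attained already for one cluster. With such penalties, trimming alone has bias of order at least $\varepsilon d$, while $K\ge L$ spare components reduce it to $\varepsilon\log(1/\varepsilon)$, within a logarithmic factor of the minimax order. The trimming proportion is selected by the likelihood.

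**Keywords** contaminated normal · maximum bias · penalized likelihood · trimming

## 1 Introduction

Two devices are commonly used to protect a mixture model from outliers. The first enlarges the model until it describes them, through a noise component (Banfield and Raftery, 1993), $t$ components (Peel and McLachlan, 2000) or contaminated normal (CN) components (Aitkin and Wilson, 1980; Punzo and McNicholas, 2016). The second discards the observations that the model does not describe (Gallegos and Ritter, 2005; Neykov et al., 2007; García-Escudero et al., 2008; see also Coretto and Hennig, 2016).

Farcomeni and Punzo (2020) combined the two. CN components take the mild outliers, trimming removes the gross ones, and a penalty selects the proportions. In their account the flexible part of the model provides efficiency and trimming provides robustness. Their guarantee, like that of Ruwet et al. (2013), is a breakdown point, which for the centres requires well separated clusters. It says that the estimates stay bounded, but not how wrong they can be.

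The distinction matters when the dimension $d$ is large. A regular observation lies at distance about $\sqrt d$ from its centre, so outliers can sit that far away without being trimmed. The resulting deterioration has been known for M-estimators since Maronna (1976). Errors free of the dimension have been obtained from other principles. These include depth (Chen et al., 2018), minimum distance and robust tests (Donoho and Liu, 1988; Baraud et al., 2017; Ashtiani et al., 2020), and reweighting within a total variation ball (Dewaskar et al., 2023). They also include filtering and moment methods (Diakonikolas et al., 2019; Liu and Moitra, 2020, 2021; Bakshi et al., 2020). It is natural to ask whether one can do as well by maximizing a trimmed mixture likelihood.

We show that one can, and that it is the flexible part of the model that removes the dimension. We add $K$ spare normal components, with a lasso penalty on their total weight. Let $L$ be the logarithm of the ratio between the largest admissible density and the trimming threshold. We take $L$ at least of order $d+\log n$, so that regular observations lie above the threshold. Suppose that the covariance eigenvalues are bounded, the true components are distinct with weights bounded below, and the sample is polynomially large. Then the worst error caused by a fraction $\varepsilon$ of outliers is at most of order
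$$
\varepsilon\Big\{\log\frac1\varepsilon+\frac{L}{K+1}\Big\}, \tag{1}
$$
as long as this is small (Theorem 2). The order is exact for one normal or CN cluster (Theorem 3). Trimming caps at about $L$ the amount that one outlier can add to the log-likelihood, and the spare components divide this amount by $K+1$. Hence a number of spare components of order $L$ is necessary and sufficient for bias $\varepsilon\log(1/\varepsilon)$.

The closest earlier result is that of Hennig (2004). For univariate mixtures, he showed that additional components can prevent breakdown when their number is estimated, while a fixed number cannot. We know of no earlier dimension-free bias bound for a maximizer of a trimmed mixture likelihood. Our argument uses a version, for finitely many components, of the gradient inequality of Lindsay (1983), in the spirit of Li and Barron (1999). It also uses likelihood ratio bounds as in Wong and Shen (1995), and the resilience of light-tailed samples (Steinhardt et al., 2018). Our results concern global maximizers and say nothing about computing time. Minimum distance estimators avoid the logarithm in (1), so we do not improve the minimax rate.

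Section 2 describes the model. Section 3 defines the estimator and states the upper bounds. Section 4 gives the matching lower bound and Section 5 concludes. Proofs are in the Appendix.

## 2 Methodology

For $c\ge2$, let $\mathcal N_c$ be the set of normal densities on $\mathbb R^d$ whose covariance eigenvalues lie in $[1/c,c]$. The means are unrestricted. The *cluster model* $\mathcal F$ is any set of mixtures
$$
f=\sum_{j=1}^m w_j\phi_j,\qquad \phi_j=N(\mu_j,\Sigma_j)\in\mathcal N_c,
$$
each regarded together with its list of weights and components. For $k$ normal clusters, $m=k$. For $k$ CN clusters of the form $(1-\alpha_j)N(\mu_j,\Sigma_j)+\alpha_jN(\mu_j,\eta_j\Sigma_j)$, $m=2k$.

We constrain the inflated matrices too, because a ratio constraint on $\Sigma_1,\dots,\Sigma_k$ alone leaves the CN likelihood unbounded. To see this, put $\mu_1$ on an observation, set $\Sigma_j=\sigma^2I$ and $\eta_j=\sigma^{-2}$, and let $\sigma\to0$.

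The clean observations $Y_1,\dots,Y_n$ are independent with density $f_0=\sum_jw_j^0\phi_j^0\in\mathcal F$. We observe an *$\varepsilon$-contamination* $x_1,\dots,x_n$. This means that $x_i=Y_i$ outside a set $O$ of at most $\varepsilon n$ indices, where $\varepsilon\le1/2$. Both $O$ and the points $x_i$, $i\in O$, may depend on the clean sample in any way.

We measure error by the Hellinger distance, $h^2(f,f_0)=1-\int\sqrt{ff_0}$, and by
$$
D(f,f_0)=\min\max_{j}\Big\{|w_j-w_j^0|+\|(\Sigma_j^0)^{-1/2}(\mu_j-\mu_j^0)\|+\|(\Sigma_j^0)^{-1/2}\Sigma_j(\Sigma_j^0)^{-1/2}-I\|_F\Big\},
$$
where the minimum is over relabellings of $f$.

We call $f_0$ *$\delta$-regular* if $w_j^0\ge\delta$ for all $j$ and $h(\phi_i^0,\phi_j^0)\ge\delta$ for all $i\ne j$. Then $m\le1/\delta$. For small $\delta$ the components may overlap almost completely, and they may share a centre.

**Proposition 1** *For each $\delta>0$ there is $\kappa<\infty$ with the following property. In every dimension, if $f_0$ is a $\delta$-regular mixture of $m$ normal densities and $f$ is any mixture of $m$ normal densities, then $\min\{D(f,f_0),1\}\le\kappa\|f-f_0\|_1$.*

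*Proof* See Appendix A.1.

Bounds of this kind are standard with a constant depending on $d$ (Ho and Nguyen, 2016). Dimension-free bounds with a power of $\|f-f_0\|_1$ appear in Liu and Moitra (2020) and Bakshi et al. (2020). We need a bound that is both linear and dimension-free. Our proof does not give an explicit $\kappa$.

## 3 Penalized estimation

Fix $K\ge0$. The working density is
$$
p=(1-a)f+\sum_{l=1}^Ka_lg_l,\qquad f\in\mathcal F,\quad g_l\in\mathcal N_{2c},\quad a_l\ge0,\quad a=\sum_la_l\le1.
$$
The *spare components* $g_l$ are not tied to any cluster. Let $R$ be the set of retained observations and $\alpha_0=1-|R|/n$ the trimming proportion. We maximize, over $p$ and $R$,
$$
\sum_{i\in R}\log p(x_i)-n\nu\log(n)\,\alpha_0-na. \tag{2}
$$
The penalty on $\alpha_0$ is that of Farcomeni and Punzo (2020). We use the mixture likelihood in place of their classification likelihood, which is inconsistent for overlapping clusters (Bryant and Williamson, 1978). For one cluster and $K=0$ the two coincide.

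Put $\tau=n^{-\nu}$. The best retained set is $R=\{i:p(x_i)>\tau\}$, where we trim ties. Thus (2) amounts to maximizing
$$
\Psi(p)=\frac1n\sum_{i=1}^n\log\max\{p(x_i),\tau\}-a.
$$
We write $\hat f$, $\hat a$ and $\hat\alpha_0$ for the values at a global maximizer. One exists for normal and CN mixtures with closed parameter ranges, because the means can be confined to a compact set. Our results hold for every maximizer.

### 3.1 Selecting the penalty parameter

Every density in $\mathcal N_{2c}$ is at most $M=(c/\pi)^{d/2}$. We express the penalty through
$$
L=\log(M/\tau)=\nu\log n+\tfrac d2\log(c/\pi),
$$
and assume throughout that
$$
L\ge2L_n,\qquad L_n=d\log(3c)+7\log n. \tag{3}
$$
With high probability, $f_0$ then exceeds $\tau$ at every clean observation. A term linear in $d$ is needed for this, since $\log\{M/f_0(Y)\}\ge\|Y\|^2/2$ for a standard normal $f_0$. In particular, the choice $\nu=\sqrt{2d}$ of Farcomeni and Punzo (2020) is too small once $d$ is much larger than $\log^2n$. The numerical constants in (3) have not been optimized.

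### 3.2 Theoretical properties

Sampling error enters through
$$
\zeta_N=\frac{Nd^2\log(cn)}{n},
$$
and we assume $\zeta_{m+K}\le1$. Our first result needs no regularity of $f_0$.

**Theorem 1** *Assume (3). There are an absolute constant $C$ and an event, determined by the clean sample and of probability at least $1-C/n$, on which every $\varepsilon$-contamination and every maximizer satisfy*
$$
h^2(\hat f,f_0)+\hat a\le C\Big\{\varepsilon\log\frac e\varepsilon+\frac{\varepsilon mL}{m+K}+\zeta_{m+K}\Big\}.
$$

*Proof* See Appendix A.3.

For a regular mixture, the contamination terms bound the error itself and not just its square. Put
$$
\bar\varepsilon=\varepsilon+\zeta_{m+K},\qquad B=\bar\varepsilon\log\frac e{\bar\varepsilon}+\frac{\varepsilon L}{K+1}.
$$

**Theorem 2** *For each $\delta>0$ there are $b_0>0$ and $C<\infty$, depending on $\delta$ only, with the following property. Assume (3), that $f_0$ is $\delta$-regular, and that $B\le b_0$. On the event of Theorem 1, every $\varepsilon$-contamination and every maximizer satisfy*
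$$
D(\hat f,f_0)+\|\hat f-f_0\|_1\le C\big(\sqrt{\zeta_1}+B\big),
$$
$$
\hat\alpha_0\le\varepsilon+C(\zeta_1+B^2),\qquad \hat a\le C(\bar\varepsilon+B^2).
$$

*Proof* See Appendix A.4.

Consider the tuning $L=2L_n$ and $K=\lceil L\rceil$, which does not involve $\varepsilon$. Then $\bar\varepsilon\le\varepsilon+Cd^3\log^2(cn)/n$. Whenever $\bar\varepsilon$ is below a constant depending only on $\delta$, Theorem 2 gives
$$
D(\hat f,f_0)\le C\Big\{d\sqrt{\frac{\log(cn)}n}+\bar\varepsilon\log\frac e{\bar\varepsilon}\Big\},\qquad \hat\alpha_0+\hat a\le C\bar\varepsilon. \tag{4}
$$
Up to logarithmic factors, no estimator has error of smaller order than $d/\sqrt n+\varepsilon$, even for one normal cluster (Chen et al., 2018; Ashtiani et al., 2020). So (4) is minimax up to such factors when $n\ge d^4$ or $\varepsilon n\ge d^3$. It also shows that a fixed positive fraction of outliers is tolerated in every dimension, without well separated clusters.

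In fixed dimension this protection has no first-order cost when outliers are few or absent.

**Corollary 1** *Fix $d$, $c$, $\mathcal F$ and a $\delta$-regular $f_0$. Let $n\to\infty$ with (3), $L+K=O(\log n)$ and $\varepsilon=o\{n^{-1/2}(\log n)^{-3/2}\}$. Then*
$$
\sum_{i=1}^n\log\hat f(Y_i)\ge\sup_{f\in\mathcal F}\sum_{i=1}^n\log f(Y_i)-o_P(1).
$$

*Proof* See Appendix A.5.

Under the usual conditions on the parametrization (van der Vaart, 1998, Theorem 5.23), $\hat f$ is therefore asymptotically equivalent to the maximum likelihood estimator computed from the clean sample.

## 4 Example about least favourable contamination

We now show that neither term of (1) can be removed. Take $c\ge3$ and one cluster, in either of two settings:

- $\mathcal F=\mathcal N_c$ and $f_0=N(0,I)$;
- $\mathcal F$ is the set of CN densities with both components in $\mathcal N_c$, and $f_0=\frac34N(0,I)+\frac14N(0,2I)$.

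In both settings $f_0$ is $1/6$-regular for every $d$. Put $\Lambda=\log(1/\varepsilon)+L/(K+1)$.

**Theorem 3** *There are absolute constants $b_1>0$ and $C<\infty$ with the following property. In either setting, assume (3), that $\varepsilon n$ is an integer, that $\zeta_{m+K}\le\varepsilon^2$ and that $\varepsilon\Lambda\le b_1$. With probability at least $1-C/(\varepsilon n)$, there is an $\varepsilon$-contamination for which every maximizer satisfies $D(\hat f,f_0)\ge b_1\varepsilon\Lambda$.*

*Proof* See Appendix A.6.

Under the same assumptions Theorem 2 gives $D(\hat f,f_0)\le C\varepsilon\Lambda$, so (1) is the exact order of the worst error. With $K=0$, the second setting is the penalized trimmed CN estimator for one cluster, under our eigenvalue constraint and condition (3). Its bias is of order at least $\varepsilon d$.

The contamination responsible for the term $L/(K+1)$ uses both kinds of outliers. Half of them are gross. They form $K$ remote groups, each of which occupies a spare component. The other half are regular observations shifted by a small multiple of $\sqrt{L/(K+1)}$. These are too mild to be trimmed and too cheap to attract a spare component, so they inflate the scatter estimate.

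Trimming cannot be dropped either, by an argument of the kind in Hennig (2004). Let $\mathcal F$ be the normal mixture model, retain all observations, and place $m+K<n$ outliers at $T^le_1$, $l=1,\dots,m+K$, with $T\to\infty$. Let $\sigma^2$ be the largest admissible variance. Give each outlier with $l\ge2$ its own component, and fit the last component to the other $n'$ points. The negative log-likelihood is then $\{1-1/n'+o(1)\}T^2/(2\sigma^2)$. If some component has a bounded mean, all the others are needed for the outliers with $l\ge2$, and the value is at least $\{1-o(1)\}T^2/(2\sigma^2)$. Hence all fitted means diverge.

## 5 Conclusions

Flexible mixtures and trimming solve different parts of the robustness problem, and (1) describes how they combine. Trimming limits what an outlier can gain. Spare components then force the outliers that still influence a cluster to have light tails relative to it. With $K$ of order $L$, maximizing a penalized likelihood gives nearly minimax bias in any dimension, without knowledge of the contamination level.

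Three questions remain. We do not know whether an EM algorithm that also relocates spare components reaches a solution of the same quality in polynomial time. The term $\zeta_{m+K}$ in $\bar\varepsilon$ might be reduced by giving the spare components fewer parameters. Finally, when the cluster model is overfitted, for instance by fitting CN components to normal clusters, we have only Theorem 1.

## Appendix

A *quadratic* is a real polynomial of degree at most two. We write $\|q\|_\phi$ for its norm in $L^2(\phi)$, and $\|q\|_j$ when $\phi=\phi_j^0$. The constant $C$ may change from line to line. It is absolute in Lemmas 1 and 3 and in Theorems 1 and 3. In Proposition 1 and Theorem 2 it depends only on $\delta$.

### A.1 Proof of Proposition 1

**Lemma 1** *Let $\phi=N(\mu,\Sigma)$ and let $q$ be a quadratic.*

(a) *If $\|q\|_\phi\le1/4$, then $\int e^q\phi\le3/2$, and $e^q\phi$ is proportional to a normal density with covariance between $\Sigma/2$ and $2\Sigma$.*

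(b) *If $q\ne0$, the set $\{|q|\le t\|q\|_\phi\}$ has $\phi$-probability at most $C\sqrt t$.*

(c) *For $\phi'=N(\mu',\Sigma')$, the following quantities are comparable up to absolute constants: $h(\phi,\phi')$, $\min\{1,\|\log(\phi'/\phi)\|_\phi\}$, and $\min\{1,\|\Sigma^{-1/2}(\mu'-\mu)\|+\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\}$.*

*Proof* We may take $\phi=N(0,I)$. Write $q(z)=q_0+b'z+\frac12(z'Az-\operatorname{tr}A)$, so that $\|q\|_\phi^2=q_0^2+\|b\|^2+\frac12\|A\|_F^2$.

In (a), $A$ has operator norm below $1/2$ and the tilted covariance is $(I-A)^{-1}$. Moreover
$$
\log\int e^q\phi=q_0+\tfrac12b'(I-A)^{-1}b-\tfrac12\{\log\det(I-A)+\operatorname{tr}A\}\le q_0+\|q\|_\phi^2\le\tfrac5{16}.
$$
Part (b) is the inequality of Carbery and Wright (2001) in degree two.

For (c), $\log(\phi'/\phi)$ has $A=I-\Sigma'^{-1}$, $b=\Sigma'^{-1}\mu'$ and $q_0=-\mathrm{KL}(\phi\|\phi')$. If $s_i$ are the eigenvalues of $\Sigma'$, then
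$$
-\log(1-h^2)=\tfrac14\mu'^{\top}(I+\Sigma')^{-1}\mu'+\tfrac12\sum_i\log\frac{1+s_i}{2\sqrt{s_i}}.
$$
Each of the three quantities can be small only if $\mu'$ is near $0$ and all $s_i$ are near $1$. There, a second-order expansion gives the claim. ∎

By (a), $\int e^{|q|/4}\phi\le3$ when $\|q\|_\phi\le1$. Hence
$$
\int|e^q-1-q|\,\phi\le C\|q\|_\phi^2\qquad\text{when }\|q\|_\phi\le1/8. \tag{5}
$$

For a mixture $f$, put
$$
q_j=\log\frac{w_j\phi_j}{w_j^0\phi_j^0},\qquad r=\max_j\|q_j\|_j,
$$
with the labelling that minimizes $r$. If $f_0$ is $\delta$-regular, the formulas above show that $\min(r,1)$ and $\min\{D(f,f_0),1\}$ are comparable, with constants depending on $\delta$. By (5), $\|f-f_0\|_1\le Cr$ when $r\le1/8$.

**Lemma 2** *Given $N$ and $\delta>0$, there is $C(N,\delta)$ with the following property. In any dimension, let $\phi_1,\dots,\phi_N$ be normal densities at pairwise Hellinger distance at least $\delta$, and let $u_1,\dots,u_N$ be quadratics. Then $\max_j\|u_j\|_{\phi_j}\le C(N,\delta)\|\sum_ju_j\phi_j\|_1$.*

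*Proof* Suppose not. Then there is a sequence of examples, of varying dimension, with $\max_j\|u_j\|_{\phi_j}=\|u_1\|_{\phi_1}=1$ and $\|\sum_ju_j\phi_j\|_1\to0$. We pass to subsequences freely. Take $\phi_1$ standard normal, $Z\sim\phi_1$ and $\ell_j=\log(\phi_j/\phi_1)$. Then $\sum_ju_j(Z)e^{\ell_j(Z)}\to0$ in probability.

Let $o_j=\int\min(\phi_1,\phi_j)$. For $T\ge1$,
$$
\mathrm E\min\{1,|u_j(Z)|e^{\ell_j(Z)}\}\le To_j+1/T.
$$
So the terms with $o_j\to0$ vanish in probability. Let $\mathcal J$ be the set of the other indices. It contains $1$, and $o_j\ge o>0$ on $\mathcal J$.

The measure $\min(\phi_1,\phi_j)$ gives mass at most $2e^{-T}$ to $\{|\ell_j|>T\}$ and at most $T^{-2}$ to $\{|u_j|>T\}$. For $j\in\mathcal J$, both $\ell_j$ and $u_j$ are therefore bounded by a constant on a set of $\phi_1$-probability at least $o/2$. By Lemma 1(b), $\|\ell_j\|_{\phi_1}$ and $\|u_j\|_{\phi_1}$ are bounded.

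For distinct $i,j\in\mathcal J$, the variance of $(\ell_i-\ell_j)(Z)$ stays away from zero. Otherwise $\ell_i-\ell_j$ minus a constant would be $o(1)$ on a set of $\phi_j$-probability at least $o/2$. By Lemma 1(b) its $\phi_j$-norm would tend to zero, forcing $h(\phi_i,\phi_j)\to0$.

As in Kane (2011), let $Z'$ be an independent copy of $Z$ and put $Z_t=Z\cos t+Z'\sin t$. The functions $t\mapsto u_j(Z_t)$ and $t\mapsto\ell_j(Z_t)$ are trigonometric polynomials of degree at most two. Each is determined by five values and $Z_t\sim\phi_1$, so their coefficients are tight. Let $(U_j,Q_j)_{j\in\mathcal J}$ be a joint limit in law. Almost surely,
$$
\sum_{j\in\mathcal J}U_j(t)e^{Q_j(t)}=0\quad\text{for all }t. \tag{6}
$$
Apply Lemma 1(b) to $u_1(Z)$ and to $(\ell_i-\ell_j)(Z)-(\ell_i-\ell_j)(Z')$, whose norms stay away from zero. It follows that, almost surely, $U_1\not\equiv0$ and no difference $Q_i-Q_j$ is constant.

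This is impossible. Take a shortest nontrivial relation of the form (6) with coefficients rational in $e^{\mathrm it}$. Divide it by one of its terms and differentiate. The result is a shorter relation, so all its coefficients vanish. Then some $e^{Q_i-Q_j}$ is rational in $e^{\mathrm it}$. But this function has an essential singularity at $e^{\mathrm it}=0$ or $\infty$. ∎

*Proof of Proposition 1* Suppose that $\|f-f_0\|_1/\min(r,1)\to0$ along a sequence. We may assume that $m$ is fixed and that all Hellinger distances among the $2m$ components converge. Group together the components whose distance tends to zero, and replace each by a representative of its group. This changes $f-f_0$ by $o(1)$ in $L^1$.

By Lemma 2 with constant $u_j$, the total weights of each group under $f$ and $f_0$ differ by $o(1)$. The $m$ components of $f_0$ lie in distinct groups and have weight at least $\delta$. Each of these groups must therefore contain exactly one component of $f$, and so $r\to0$.

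Now $f-f_0=\sum_jw_j^0\phi_j^0(e^{q_j}-1)$. Lemma 2 and (5) give $\delta r\le C(\|f-f_0\|_1+r^2)$, a contradiction. ∎

### A.2 The clean sample

Write $P_n\psi=n^{-1}\sum_{i=1}^n\psi(Y_i)$, an average over all clean observations, including those that are replaced. Put $\tau_0=Me^{-L_n}\ge\tau$ and $\omega_j=w_j^0\phi_j^0/f_0$. Since $\zeta_{m+K}\le1$, we may assume that $d\le n$, $m+K\le n$, and $n$ exceeds any given absolute constant.

**Lemma 3** *With probability at least $1-C/n$, all of the following hold.*

(a) *$f_0(Y_i)\ge n^2\tau_0$ for all $i$.*

(b) *For every mixture $p$ of $N\le n$ members of $\mathcal N_{2c}$ and every set $I$ of indices,*
$$
\frac1n\sum_{i\in I}\log\Big\{\frac{p(Y_i)}{f_0(Y_i)}+\frac1{n^2}\Big\}\le-\frac{2|I|}nh^2(p,f_0)+C\zeta_N+\frac2n\log\binom n{|I|}.
$$

(c) *For every $j$ and every quadratic $q$, $|P_n(\omega_jq)-w_j^0\int q\phi_j^0|\le C\sqrt{\zeta_1}\|q\|_j$.*

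(d) *For every $j$, every quadratic $q$, every $s\in[\zeta_1,1]$ and all $\beta_i\in[0,1]$ with $\sum_i\beta_i\le sn$,*
$$
\frac1n\sum_i\beta_i\,\omega_j(Y_i)|q(Y_i)|\le Cs\log(e/s)\,\|q\|_j.
$$

*Proof* (a) Let $S=\{f_0\ge n^2\tau_0\}$. Since $\int\sqrt{f_0}\le\sqrt m(8\pi c)^{d/4}$, we have $\int_{S^c}f_0\le n\sqrt{\tau_0}\int\sqrt{f_0}\le n^{-2}$. A union bound gives (a).

(b) Every point of $S$ is within $\sqrt{2cL_n}$ of a true mean. A density in $\mathcal N_{2c}$ exceeds $\tau_0$ only within $2\sqrt{cL_n}$ of its own mean. So a component is either at most $\tau_0$ on $S$, or has its mean within $4\sqrt{cL_n}$ of a true mean.

Replace components of the first kind by zero. For those of the second kind, round means and covariances to a grid of mesh $(cn)^{-C}$. This changes the log-density by at most $n^{-2}$ wherever either density exceeds $\tau_0$. Round the weights to multiples of $e^{-L_n}/n$. Recall that $\tau_0\le f_0/n^2$ on $S$. After a slight enlargement, we obtain at most $\exp(Cn\zeta_N)$ functions $\bar p$ such that each $p$ has one with
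$$
p+f_0/n^2\le\bar p\le p+C(p+f_0)/n^2\quad\text{on }S.
$$
Then $A(\bar p):=\int_S\sqrt{\bar pf_0}\le1-h^2(p,f_0)+C/n$. By Markov's inequality,
$$
\prod_{i\in I}\mathbf 1_S(Y_i)\sqrt{\bar p(Y_i)/f_0(Y_i)}\le A(\bar p)^{|I|}e^t
$$
except with probability $e^{-t}$. Take $t=Cn\zeta_N+\log\binom n{|I|}+3\log n$, and a union bound over $\bar p$, $I$ and $N$.

(c), (d) If $\|q\|_j=1$, convexity and Lemma 1(a) give
$$
\mathrm E\,e^{\omega_j|q|/4}\le1+w_j^0\int(e^{|q|/4}-1)\phi_j^0\le3.
$$
The unit sphere of quadratics has a $1/2$-net of size at most $5^{3d^2}$. Both left sides are seminorms in $q$, so it suffices to consider this net. Bernstein's inequality gives (c). For (d), it suffices to bound sums over sets of $\lceil sn\rceil$ indices. Apply Markov's inequality to their exponentials, and take a union bound over the net, $j$ and all such sets. ∎

The event in Lemma 3 is the event of Theorem 1. From now on, $p$, $f$, $a$, $R$ and $\alpha_0$ refer to a maximizer, and $\zeta=\zeta_{m+K}$. We use the inequality
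$$
\min\{x,-\log(1-\rho)\}\le(x+1)\rho,\qquad x\ge0,\ 0\le\rho\le1, \tag{7}
$$
which follows from $-\log(1-\rho)\le\rho/(1-\rho)$.

### A.3 Proof of Theorem 1

We may take $|O|=\varepsilon n$. The density $p$ is a sum of $m+K$ weighted normal densities, and the share of each term at $x_i$ is its value divided by $p(x_i)$. Delete the $m$ terms whose shares have the smallest sums over $O$. Call the remainder $\tilde p$, and put $\rho_i=1-\tilde p(x_i)/p(x_i)$. Then
$$
\frac1n\sum_{i\in O}\rho_i\le\frac{\varepsilon m}{m+K}.
$$
The density $p'=(1-a')f_0+\varepsilon\tilde p$, with $a'=\varepsilon\int\tilde p\le\varepsilon$, is admissible. For $i\in O$, (7) gives
$$
\log\frac{\max\{p(x_i),\tau\}}{\max\{p'(x_i),\tau\}}\le\log\frac1\varepsilon+(L+1)\rho_i.
$$
For $i\notin O$, we have $\max(p,\tau)\le p+f_0/n^2$ and $p'\ge(1-\varepsilon)f_0$ at $Y_i$. Lemma 3(b), with $I$ the complement of $O$, now gives
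$$
0\le\Psi(p)-\Psi(p')\le-h^2(p,f_0)-a+C\Big\{\varepsilon\log\frac e\varepsilon+\frac{\varepsilon mL}{m+K}+\zeta\Big\}.
$$
Since $h^2(p,f)\le a$, the triangle inequality completes the proof. ∎

### A.4 Proof of Theorem 2

By Theorem 1 and Proposition 1, $r+a\le C\sqrt B$ once $b_0$ is small. So $r$, $a$ and $\bar\varepsilon$ may be assumed smaller than any given constant depending on $\delta$. In particular $r\le1/8$ and $a\le0.1$.

Put $F=(1-a)f$ and $H=p-F$, and define
$$
v_{ij}=\mathbf 1\{i\in R\}\frac{(1-a)w_j\phi_j(x_i)}{p(x_i)},\qquad v_i=\sum_jv_{ij},\qquad \bar v_i=1-v_i\mathbf 1\{i\notin O\}.
$$
Thus $v_i$ is the weight that $x_i$ gives to the clusters, and $\bar v_i$ is the weight lost by $Y_i$. Jensen's inequality gives
$$
\log\frac{f_0}f\le-\sum_j\omega_jq_j,\qquad \log\frac f{f_0}\le\sum_j\frac{w_j\phi_j}f\,q_j. \tag{8}
$$

*Step 1: the clean observations lose little weight.* Let $I_0=\{i:f(Y_i)<f_0(Y_i)/1.2\}$ and $s=|I_0|/n$. If $s\ge\zeta_1$, then (8) and Lemma 3(d) give $s\log1.2\le Crs\log(e/s)$. Hence $s\le e^{1-1/(Cr)}\le Cr^2$. In all cases, $s\le\zeta_1+Cr^2$.

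For $i\notin O\cup I_0$ we have $p(x_i)\ge0.75f_0(x_i)>\tau$. Therefore
$$
\alpha_0\le\varepsilon+\zeta_1+Cr^2\le0.1. \tag{9}
$$
Apply Lemma 3(b) to the mixture $(f_0+H/4)/(1+a/4)$, with all indices. This gives $P_n\log\{1+H/(4f_0)\}\le a/4+C\zeta$. As $\log(1+x/4)\ge\min(1,x)\log1.25$, we get $P_n\min(1,H/f_0)\le1.13a+C\zeta$.

For $i\notin O\cup I_0$, we have $1-v_i=H/p\le\frac43\min(1,H/f_0)$ at $x_i$. Hence
$$
\frac1n\sum_{i\notin O}(1-v_i)\le s+1.51a+C\zeta. \tag{10}
$$
On the other hand, $(1-ta)f+tH$ is admissible for $t$ near $1$. Setting the derivative of (2) at $t=1$ to zero, with $R$ fixed, gives
$$
\frac1n\sum_{i\in R}\frac{H(x_i)}{p(x_i)}=a(2-\alpha_0-a)\ge1.8a.
$$
The left side is at most $\varepsilon'$ plus the left side of (10), where $\varepsilon'=|O\cap R|/n\le\varepsilon$. We conclude that
$$
a+\frac1n\sum_{i\notin O}(1-v_i)\le C(\varepsilon'+\zeta+r^2),\qquad \frac1n\sum_i\bar v_i\le C(\bar\varepsilon+r^2). \tag{11}
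$$

*Step 2: some spare component is cheap to relocate.* We have $\sum_jw_j^0\int(e^{q_j}-1)\phi_j^0=0$. So (5), (8) and Lemma 3(c) give $P_n\log(f_0/f)\le C(r^2+r\sqrt{\zeta_1})$. Lemma 3(b) gives $P_n\log(p/f_0)\le C\zeta$. Together with (11), these yield
$$
P_n\log(p/F)\le C(\bar\varepsilon+r^2). \tag{12}
$$

Suppose $K\ge1$. Put $\rho_{il}=a_lg_l(x_i)/p(x_i)$ and $\lambda_{il}=\min\{L+1,-\log(1-\rho_{il})\}$. For $g\in\mathcal N_{2c}$ and $0<b\le1/2$, consider
$$
p'=(1-b)(p-a_lg_l+a_lf)+bg.
$$
This density is admissible, and its spare weight is at most $a+b$.

For $i\in R$, we have $p-a_lg_l+bg\ge(1-\rho_{il})(p+bg)$ and $\tau\ge e^{-L-1}(p+bg)$ at $x_i$. Hence $\max(p',\tau)\ge(1-b)e^{-\lambda_{il}}(p+bg)$ there. For $i\notin R$, we have $\max(p',\tau)\ge\max(bg,\tau)$. Since $\Psi(p')\le\Psi(p)$,
$$
\frac1n\sum_{i\in R}\log\Big\{1+\frac{bg(x_i)}{p(x_i)}\Big\}+\frac1n\sum_{i\notin R}\log_+\frac{bg(x_i)}\tau\le3b+\frac1n\sum_{i\in R}\lambda_{il}. \tag{13}
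$$

By (7), $\sum_l\lambda_{il}\le L+2$. Also
$$
\sum_l\lambda_{il}\le-\log\Big(1-\sum_l\rho_{il}\Big)=\log\frac{p(x_i)}{F(x_i)}.
$$
Use the first bound for $i\in O$, and the second with (12) for $i\notin O$. For some $l$, the last term of (13) is then at most $\{\varepsilon(L+2)+C(\bar\varepsilon+r^2)\}/K$. Taking $b=\varepsilon$, we obtain
$$
\frac1n\sum_{i\in O\cap R}\log\Big\{1+\frac{\varepsilon g(x_i)}{p(x_i)}\Big\}\le C(B+r^2)\quad\text{for all }g\in\mathcal N_{2c}. \tag{14}
$$
This also holds for $K=0$, since each summand is at most $L+1$.

*Step 3: the weighted outliers have light tails.* Assume $\varepsilon>0$, as otherwise there is nothing to prove. Let $u$ be a quadratic with $\|u\|_j=1/8$. Let $g$ be the density proportional to $\phi_j^0e^{q_j+u}$. By Lemma 1(a), $g\in\mathcal N_{2c}$ and $g\ge w_j\phi_je^u/2$.

For $i\in R$ we thus have $\varepsilon g/p\ge v_{ij}\varepsilon e^u/2$ at $x_i$. Since $\log(1+vx)\ge v\log x$ for $0\le v\le1$, (14) gives
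$$
\frac1n\sum_{i\in O}v_{ij}u(x_i)\le\varepsilon\log\frac2\varepsilon+C(B+r^2).
$$
By homogeneity, every quadratic $u$ satisfies
$$
\frac1n\sum_{i\in O}v_{ij}u(x_i)\le C\|u\|_j(B+r^2). \tag{15}
$$

*Step 4: comparison with the truth.* Replace $f$ by any $f'\in\mathcal F$, keeping $H$ and $R$. This cannot increase (2), so $\sum_{i\in R}\log\{1-v_i+v_if'(x_i)/f(x_i)\}\le0$. By concavity,
$$
\sum_iv_i\log\frac{f(x_i)}{f'(x_i)}\ge0\quad\text{for all }f'\in\mathcal F. \tag{16}
$$
Let $V=n^{-1}\sum_iv_i\log\{f(x_i)/f_0(x_i)\}$. Then
$$
V=P_n\log\frac f{f_0}+\frac1n\sum_i\bar v_i\log\frac{f_0(Y_i)}{f(Y_i)}+\frac1n\sum_{i\in O}v_i\log\frac{f(x_i)}{f_0(x_i)}.
$$
We bound the three terms in turn.

- By Lemma 3(b), Proposition 1 and $\|f-f_0\|_1\le2\sqrt2\,h(f,f_0)$, the first is at most $-r^2/C+C\zeta_1$.
- By (8), (11) and Lemma 3(d), the second is at most $Cr\{B+r^2\log(e/r)\}$.
- By (8) and (15) with $u=q_j$, the third is at most $Cr(B+r^2)$.

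Since $r$ is small, the cubic terms can be absorbed, and
$$
V\le-r^2/C+C(\zeta_1+rB). \tag{17}
$$
But $V\ge0$ by (16). Hence $r\le C(\sqrt{\zeta_1}+B)$, which bounds both $D(f,f_0)$ and $\|f-f_0\|_1$. The remaining claims follow from (9) and (11). ∎

### A.5 Proof of Corollary 1

Constants may now depend on all the fixed quantities. We have $\bar\varepsilon=o\{n^{-1/2}(\log n)^{-3/2}\}$, $B\le C\bar\varepsilon\log n$ and $r\le C\sqrt{\log n/n}$.

It suffices to consider $f'\in\mathcal F$ with $P_n\log f'\ge P_n\log f_0$. By Lemma 3(b) and Proposition 1, the corresponding quadratics satisfy $\|q_j'\|_j\le C\sqrt{\log n/n}$. Lemma 3(a) gives $\max_i\|Y_i\|^2\le C\log n$. Therefore $|\log(f/f')|\le Cn^{-1/2}(\log n)^{3/2}$ at every $Y_i$.

Decompose (16) as in Step 4. By (11), the term involving $\bar v_i$ is $o(1/n)$. The outlier term is at most $n^{-1}\sum_{i\in O}\sum_jv_{ij}(q_j-q_j')(x_i)$, which is at most $o(1/n)$ by (15). Hence $P_n\log(f'/f)\le o(1/n)$, uniformly in $f'$, on an event of probability tending to one. ∎

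### A.6 Proof of Theorem 3

We first fix a small absolute constant $\gamma$, and then take $b_1$ small in terms of $\gamma$. This makes $\varepsilon$ small and $\Lambda$ large. Theorem 2 and its proof apply, and give $B+r\le C\varepsilon\Lambda$ and $r^2\log(e/r)\le C\sqrt{b_1}\,\varepsilon\Lambda$.

*Reduction.* Write $\phi_j^0=N(0,\eta_jI)$, and let $x^{(1)}$ denote the first coordinate of $x$. Put
$$
\chi(x)=\sum_j\omega_j(x)\Big\{\frac{(x^{(1)})^2}{\eta_j}-1\Big\}\ge\frac{(x^{(1)})^2}2-1,\qquad W=\frac1n\sum_iv_i\chi(x_i).
$$
For $|\xi|\le1/4$, let $f_\xi\in\mathcal F$ be obtained from $f_0$ by dividing the variance of the first coordinate by $1-\xi$. Jensen's inequality gives $\log(f_\xi/f_0)\ge\xi\chi/2-\xi^2$. By (16) and (17),
$$
\xi W/2-\xi^2\le V\le C(\varepsilon^2+r\varepsilon\Lambda).
$$
Suppose that $|W|\ge\gamma_1\varepsilon\Lambda$ for some $\gamma_1>0$ depending only on $\gamma$. Taking $\xi=\pm\gamma_1\varepsilon\Lambda/4$ gives $r\ge\gamma_1^2\varepsilon\Lambda/C$ when $b_1$ is small, which proves the theorem.

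It remains to make $|W|$ this large. Lemma 3(c) gives $|P_n\chi|\le C\varepsilon$, so
$$
W=O(\varepsilon)-\frac1n\sum_i\bar v_i\chi(Y_i)+\frac1n\sum_{i\in O}v_i\chi(x_i). \tag{18}
$$

Both constructions below place some outliers at multiples of $Te_1$. We let $T\to\infty$ with everything else fixed, and $o(1)$ refers to this limit, uniformly over maximizers. The cluster means are bounded by Theorem 2, and $v_i\le f(x_i)/\tau$. So these remote points contribute $o(1)$ to (18). A remote point can be retained only if some spare mean lies within a bounded distance of it.

*Case 1: $L/(K+1)\le\gamma^{-2}\log(1/\varepsilon)$.* The event $(Y_i^{(1)})^2\ge\log(1/\varepsilon)$ has probability at least $2\varepsilon$. By Chebyshev's inequality, at least $\varepsilon n$ observations satisfy it, except with probability $C/(\varepsilon n)$. Replace $\varepsilon n$ of them by $Te_1,2Te_1,\dots,\varepsilon nTe_1$.

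At most $K$ of these points are retained, so $\varepsilon'\le K/n\le\zeta$. Using $\chi\ge-1$ and (11) in (18), we get
$$
W\le C\varepsilon+C(\zeta+r^2)-\tfrac12\varepsilon\log(1/\varepsilon)+o(1)\le-\tfrac14\varepsilon\log(1/\varepsilon).
$$
This suffices, since $\Lambda\le(1+\gamma^{-2})\log(1/\varepsilon)$.

*Case 2: $L/(K+1)>\gamma^{-2}\log(1/\varepsilon)$.* Put $t^2=\gamma L/(K+1)$, so that $\log(1/\varepsilon)\le\gamma t^2$. Let $J$ consist of the first $\lfloor\varepsilon n/2\rfloor$ indices, and set $x_i=Y_i+te_1$ for $i\in J$. If $K\ge1$, also move $\lfloor\varepsilon n/(2K)\rfloor\ge\varepsilon n/(4K)$ further observations to each of the $K$ *sites* $Te_1,\dots,KTe_1$. Call the points not at a site *near*.

Apply Lemma 3(d) with $s=1$ to the subsample indexed by $J$. This fails with probability at most $C/(\varepsilon n)$. The quadratics $y\mapsto\log\{w_j\phi_j(y+te_1)/(w_j^0\phi_j^0(y))\}$ have norm $\|\cdot\|_j$ at most $Ct^2$. Jensen's inequality, as in (8), therefore gives
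$$
\frac1{|J|}\sum_{i\in J}\log_+\frac{f_0(Y_i)}{F(x_i)}\le Ct^2,\qquad \frac1{|J|}\sum_{i\in J}(Y_i^{(1)})^2\le C. \tag{19}
$$
Lemma 3(b), applied to $p(\cdot+te_1)$ with $I=J$, bounds $n^{-1}\sum_{i\in J}\log\{p(x_i)/f_0(Y_i)\}$ by $C\varepsilon\log(1/\varepsilon)$. Combining this with (12) and (19), and taking $b_1\le\gamma$, we obtain
$$
\frac1n\sum_{i\ \mathrm{near}}\log\frac{p(x_i)}{F(x_i)}\le C\varepsilon t^2, \tag{20}
$$
where $C$ does not depend on $\gamma$.

We claim that no site is trimmed. Suppose that a site $z$ is. At each of the other $K-1$ sites, mark a spare component with the largest value of $a_lg_l$ there. Some component $l$ is unmarked, and it has $\lambda_{il}\le\log2$ at those sites. Apply (13) with this $l$, with $b=\varepsilon$ and with $g=N(z,I/(2c))$, for which $g(z)=M$. By (20),
$$
\frac\varepsilon{4K}\Big(L-\log\frac1\varepsilon\Big)\le4\varepsilon+C\varepsilon t^2\le C\gamma\frac{\varepsilon L}{K+1}.
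$$
This is false for small $\gamma$, which proves the claim.

Each site thus has a spare mean within a bounded distance, and these account for all $K$ spare components. Hence $H=o(1)$ at the near points, and $v_i=1-o(1)$ at every retained near point. This is also true when $K=0$.

If $i\in J$ is trimmed, then $\log\{f_0(Y_i)/F(x_i)\}\ge L-L_n\ge L/2$. By (19), this happens for at most a fraction $C\gamma\le1/4$ of $J$. Also by (19), at most a quarter of $J$ has $|Y_i^{(1)}|>t/2$. So at least half of $J$ has $v_i\ge1/2$ and $\chi(x_i)\ge t^2/8-1$. As $\chi\ge-1$ and $|J|\ge\varepsilon n/4$, the last term of (18) is at least $\varepsilon t^2/128-2\varepsilon$ for large $T$.

By (11) and Lemma 3(d), the middle term of (18) is at most
$$
C\{\varepsilon\log(1/\varepsilon)+r^2\log(e/r)\}\le C\gamma\varepsilon t^2+C\sqrt{b_1}\,\varepsilon\Lambda
$$
in absolute value. For small $\gamma$, and then small $b_1$, we conclude that $W\ge\varepsilon t^2/256\ge\gamma\varepsilon\Lambda/512$. ∎
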